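# Tikhonov regularization of Brézis pseudomonotone equilibrium problems: connected branches and limit sets independent of the regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization of nonmonotone equilibrium problems in Banach spaces. The bifunction and the regularizer are Brézis pseudomonotone and convex in the second argument. In the first argument, the bifunction is bounded above on polytopes and the regularizer is bounded above on a weakly compact convex set $D$. We assume that solutions of the problems truncated to $D$ solve the full problems, which follows from a coercivity condition on a single level set. We find a weakly connected component of the set of solutions in $D$, independent of the regularizer, such that for every sequence of parameters tending to zero the regularized solutions can be chosen with all their weak cluster points in it. If the solutions in $D$ form a totally disconnected set, the whole sequence converges weakly to one fixed solution. Each regularizer also admits a weakly connected branch of regularized solutions that reaches the original problem. Under condition $(S)_+$ these results hold in norm. Examples show that in general one cannot obtain a single limit point, obtain norm convergence, or drop the bound on the regularizer.

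**Keywords.** Equilibrium problems; Brézis pseudomonotonicity; Tikhonov regularization; Fixed point index; Essential components.

## 1. Introduction

Let $K$ be a nonempty convex subset of a real Banach space $X$, and let $\Phi,\Psi:K\times K\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem

$$\text{(EP)}\qquad\text{find } x\in K \text{ with } \Phi(x,y)\ge0\quad\text{for all } y\in K,$$

and its Tikhonov regularization

$$\text{(EP)}_\varepsilon\qquad\text{find } x\in K \text{ with } \Phi(x,y)+\varepsilon\Psi(x,y)\ge0\quad\text{for all } y\in K.$$

The existence theory of (EP) goes back to Ky Fan [1] and was developed by Blum and Oettli [2]. In infinite dimensions, weak upper semicontinuity of $\Phi(\cdot,y)$ is restrictive. It can be replaced by conditions modelled on the pseudomonotone operators of Brézis [3]; see Brézis, Nirenberg and Stampacchia [4] and Gwinner [5].

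Regularization without monotonicity was studied by Konnov and Dyabilkin [6] and Konnov [7]. Chadli [8, Theorem 3.5] treated a Brézis pseudomonotone $\Phi$ and a Ky Fan hemicontinuous $\Psi$ in a reflexive space, under a joint coercivity condition. He proved that a sequence of regularized solutions has a subsequence converging weakly to some solution. Bianchi, Kassay and Pini obtained weak convergence results for set-valued variational inequalities, and strong ones under stronger assumptions [9]. They also treated quasi equilibrium problems by regularized penalization [10].

Chadli's theorem leaves open whether the whole sequence can be made to converge, and whether the limit must change with $\Psi$ or with the parameters. It also does not relate the solutions for different values of $\varepsilon$. Our main result, Theorem 3.2, addresses these questions under weaker hypotheses. We work on a weakly compact convex set $D\subset K$, with the bifunctions of Definition 2.2 and the localization condition (L) of Section 3, and prove the following.

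- One weakly connected component of the set of solutions in $D$ is approached by a full sequence of suitably chosen regularized solutions, for every such $\Psi$ and every sequence $\varepsilon_k\to0$. It is a single point if, for example, there are only countably many solutions in $D$.
- For each such $\Psi$, the pairs $(\varepsilon,x)$ with $x$ solving $\text{(EP)}_\varepsilon$ contain a weakly compact connected branch that covers the whole parameter interval, including $\varepsilon=0$.

The space need not be reflexive, $\Psi$ need not be Ky Fan hemicontinuous, and coercivity is needed on one level set only.

The topological ideas have classical sources. Essential components of fixed point sets are due to Kinoshita [11], and their relation to the index to O'Neill [12]. Yu and Xiang [13] obtained essential components for Ky Fan's inequality under semicontinuity in the first argument. Connected branches of fixed points come from Browder [14] and were used for complementarity problems by Eaves [15]. Our way of extracting components from an index on clopen sets is that of Solan and Solan [16, Lemma 2.3]. To apply these ideas, we construct an index for Brézis pseudomonotone bifunctions on weakly open subsets of $D$. It is invariant along the Tikhonov homotopy, even though $\Phi(\cdot,y)$ may be neither weakly upper semicontinuous nor bounded on $D$.

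## 2. Preliminaries

Throughout, $D$ is a nonempty, convex, weakly compact subset of $X$. Unless stated otherwise, topological notions in $D$ refer to its relative weak topology, and $[0,\delta]\times D$ carries the product topology. These spaces are compact Hausdorff, hence normal. They are sequentially compact by the Eberlein–Šmulian theorem.

A *polytope* is the convex hull of a nonempty finite set. For a bifunction $F$ and a set $M$ we write
$$S(F,M)=\{x\in M: F(x,y)\ge0\text{ for all }y\in M\}.$$
For $W\subset[0,\delta]\times D$ we put $W_t=\{x:(t,x)\in W\}$.

**Definition 2.1.** A bifunction $F:D\times D\to\mathbb R$ is

(i) *B-pseudomonotone* if $x_n\rightharpoonup x$ and $\liminf F(x_n,x)\ge0$ imply $\limsup F(x_n,y)\le F(x,y)$ for all $y\in D$;

(ii) *Ky Fan hemicontinuous* if each $F(\cdot,y)$ is weakly sequentially upper semicontinuous;

(iii) of *type $(S)_+$* if $x_n\rightharpoonup x$ and $\liminf F(x_n,x)\ge0$ imply $\|x_n-x\|\to0$.

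**Definition 2.2.** The class $\mathcal B(D)$ consists of the bifunctions $F:D\times D\to\mathbb R$ such that

(B1) $F(x,x)=0$ and $F(x,\cdot)$ is convex for every $x\in D$;

(B2) $F$ is B-pseudomonotone;

(B3) $\sup_{x\in P}F(x,y)<\infty$ for every polytope $P\subset D$ and every $y\in D$.

A *regularizer* on $D$ is a bifunction $\Psi\in\mathcal B(D)$ with $\sup_{x\in D}\Psi(x,y)<\infty$ for every $y\in D$.

**Remark 2.1.** (a) A Ky Fan hemicontinuous bifunction satisfying (B1) is a regularizer, since $D$ is sequentially compact. An example is $\mu(y)-\mu(x)$ with $\mu$ convex and lower semicontinuous.

(b) If $R:X\to X^*$ is pseudomonotone in the sense of Brézis and bounded on bounded sets, then $\langle R(x),y-x\rangle$ is a regularizer. This includes the $3$-Laplacian on $W_0^{1,3}(0,1)$, which is not Ky Fan hemicontinuous [17, Example 3.1].

We use the classical fixed point index [18, Section 11]. Let $Q$ be a polytope, $U\subset Q$ relatively open, and $f:Q\to Q$ continuous with no fixed point on the relative boundary of $U$. The integer $i(f,U,Q)$ has the following properties.

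- *Normalization.* $i(f,Q,Q)=1$.
- *Additivity.* If $U_1,U_2$ are disjoint open subsets of $U$ and $f$ has no fixed point in $\overline U\setminus(U_1\cup U_2)$, then $i(f,U,Q)=i(f,U_1,Q)+i(f,U_2,Q)$.
- *Permanence.* If $f(Q)\subset P$ for a polytope $P\subset Q$, then $i(f,U,Q)=i(f|_P,U\cap P,P)$.
- *Homotopy invariance.* If $W$ is open in $[0,\delta]\times Q$ and $f:[0,\delta]\times Q\to Q$ is continuous with $f(t,x)\ne x$ on $\partial W$, then $i(f(t,\cdot),W_t,Q)$ does not depend on $t$.

In a compact Hausdorff space, each connected component is the intersection of the clopen sets containing it [19, Theorem 6.1.23]. Compactness gives two consequences.

(T1) Every neighborhood of a component contains a clopen set containing that component.

(T2) If no component meets both of two closed sets, some clopen set contains the first and misses the second.

## 3. Index, Existence Results and Regularization

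We begin with a selection lemma that lets us work with sequences although $D$ need not be metrizable. Its proof is a separable reduction in the style of Kaplansky's theorem on weak closures.

**Lemma 3.1.** *Let $C\subset D$ be nonempty and closed, and let $A_n\subset D$ be nonempty sets. Suppose that each neighborhood of $C$ meets $A_n$ for all large $n$. Then there are $x_n\in A_n$ such that all weak cluster points of $(x_n)$ lie in $C$. In particular, $x_n\rightharpoonup x$ if $C=\{x\}$.*

*Proof.* We construct increasing sequences of countable sets $M_j\subset D$ and $H_j$ in the unit ball of $X^*$, starting from $M_0=\emptyset$ and $H_0=\{0\}$. Given $H_j$, choose $M_{j+1}\supset M_j$ with the following property: for all $h_1,\dots,h_m\in H_j$ and each $B\in\{C,A_1,A_2,\dots\}$, the image of $B\cap M_{j+1}$ under $(h_1,\dots,h_m)$ is dense in the image of $B$. This is possible because subsets of $\mathbb R^m$ are separable. Then choose $H_{j+1}\supset H_j$ norming for the span of $M_{j+1}$.

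Let $M=\bigcup M_j$, let $Y$ be its closed linear span, and enumerate $\bigcup H_j$ as $h_1,h_2,\dots$. The seminorm $q(x)=\sum_i2^{-i}|h_i(x)|$ is weakly continuous on bounded sets and is a norm on $Y$. Since $D$ is bounded, $B\cap M$ is $q$-dense in $B$ for each of the sets $B$ above. Hence
$$d(x):=\inf_{c\in C}q(x-c)=\min_{c\in C\cap Y}q(x-c),$$
where the minimum is attained because $C\cap Y$ is weakly compact.

The function $d$ is weakly continuous on $D$ and vanishes on $C$, so $\inf_{A_n}d\to0$. Choose $x_n\in A_n\cap M$ with $d(x_n)\le\inf_{A_n}d+1/n$. Any weak cluster point $x$ of $(x_n)$ lies in $Y$ and satisfies $d(x)=0$. Thus $q(x-c)=0$ for some $c\in C\cap Y$, and $x=c$. □

**Lemma 3.2.** *Let $F\in\mathcal B(D)$.*

*(a) If $x_n\rightharpoonup x$ in $D$, then $\limsup F(x_n,x)\le0$.*

*(b) For each $y\in D$, the function $F(\cdot,y)$ is upper semicontinuous on every polytope $P\subset D$.*

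*Proof.* (a) Otherwise $F(x_n,x)\ge c>0$ along a subsequence, and (B2) with $y=x$ gives $c\le0$.

(b) Let $x_n\to x$ in $P$. As $P$ is defined by finitely many affine constraints, there is $\rho>0$ such that $x+\rho(u-x)/\|u-x\|\in P$ for all $u\in P\setminus\{x\}$. For large $n$ we can therefore write $x_n=(1-s_n)x+s_nw_n$, with $w_n\in P$, $0\le s_n<1$ and $s_n\to0$. Applying (B3) to the vertices of $P$ and using convexity, we find a finite upper bound $m$ for $F$ on $P\times P$. Hence
$$0=F(x_n,x_n)\le(1-s_n)F(x_n,x)+s_nm.$$
So $\liminf F(x_n,x)\ge0$, and (B2) applies. □

In the next lemma and in the construction of the index, $\Phi\in\mathcal B(D)$, $\Psi$ is a regularizer, and $I=[0,\delta]$ with $\delta\ge0$. We put
$$F_t=\Phi+t\Psi,\qquad \Sigma=\{(t,x)\in I\times D: x\in S(F_t,D)\}.$$
Taking $\Psi=0$ and $\delta=0$ gives the corresponding statements for a single member of $\mathcal B(D)$.

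**Lemma 3.3.** *(a) Suppose that $t_n\to t$ in $I$, $x_n\rightharpoonup x$ in $D$, and $\liminf F_{t_n}(x_n,x)\ge0$. Then $\Phi(x_n,x)\to0$, and $\limsup F_{t_n}(x_n,y)\le F_t(x,y)$ for all $y\in D$. In particular, $F_t\in\mathcal B(D)$.*

*(b) The set $\Sigma$ is compact. If $Z\subset I\times D$ is closed and disjoint from $\Sigma$, there are a nonempty finite set $A\subset D$ and $\eta>0$ such that*
$$\min_{a\in A}F_t(x,a)<-\eta\quad\text{for all }(t,x)\in Z. \tag{3.1}$$

*Proof.* (a) By Lemma 3.2(a), the sequences $\Phi(x_n,x)$ and $t_n\Psi(x_n,x)$ have nonpositive upper limits. Their sum has a nonnegative lower limit, so both tend to zero. By (B2), $\limsup\Phi(x_n,y)\le\Phi(x,y)$.

If $t>0$, then $\Psi(x_n,x)\to0$, and (B2) gives $\limsup t_n\Psi(x_n,y)\le t\Psi(x,y)$. If $t=0$, the same inequality holds because $\Psi(\cdot,y)$ is bounded above. Adding the two inequalities proves (a).

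(b) Let $(t,x)\notin\Sigma$ and choose $y\in D$ with $F_t(x,y)<0$. Consider the decreasing sets
$$N_n=\{(s,u)\in I\times D: F_s(u,x)\ge-1/n,\ F_s(u,y)\ge-1/n\}.$$
Suppose that $(t,x)\in\overline{N_n}$ for all $n$. Lemma 3.1, applied in $\mathbb R\times X$, gives $(s_n,u_n)\in N_n$ converging to $(t,x)$. Then (a) yields $F_t(x,y)\ge0$, a contradiction.

Thus for some $n$ we have $\min\{F_s(u,x),F_s(u,y)\}<-1/n$ for all $(s,u)$ in a neighborhood of $(t,x)$. This neighborhood misses $\Sigma$, so $\Sigma$ is closed. Covering $Z$ by finitely many such neighborhoods gives (3.1). □

We now construct the index. Let $Z\subset I\times D$ be closed. We say that a polytope $P\subset D$ *tests* $Z$ if for each $(t,x)\in Z$ there is $y\in P$ with $F_t(x,y)<0$. By Lemma 3.3, such a polytope exists whenever $Z\cap\Sigma=\emptyset$.

If $P$ tests $Z$ and $Q$ is a polytope with $P\subset Q\subset D$, there is a continuous map $f:I\times Q\to P$ with
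$$F_t(x,f(t,x))<0\quad\text{for all }(t,x)\in Z\cap(I\times Q). \tag{3.2}$$
To see this, we use Browder's partition of unity argument [20]. For $y\in P$, the set $O_y=\{(t,x)\in I\times Q:F_t(x,y)<0\}$ is open, by Lemma 3.2(b) and since $t\ge0$. These sets and $(I\times Q)\setminus Z$ cover $I\times Q$. Take a partition of unity subordinate to a finite subcover. Attach the point $y$ to $O_y$ and any point of $P$ to the remaining set, and let $f$ be the resulting convex combination. Convexity of $F_t(x,\cdot)$ gives (3.2). Since $F_t(x,x)=0$, we have $f(t,x)\neq x$ on $Z\cap(I\times Q)$.

Call an open set $U\subset D$ *admissible* for $F\in\mathcal B(D)$ if $\partial U\cap S(F,D)=\emptyset$. For such $U$, choose a polytope $P$ testing $\partial U$ for $F$ and a continuous map $f:P\to P$ with $F(x,f(x))<0$ on $P\cap\partial U$. The boundary of $U\cap P$ in $P$ lies in $\partial U$, so we may define
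$$\operatorname{ind}(F,U)=i(f,U\cap P,P).$$

**Proposition 3.1.** *The integer $\operatorname{ind}(F,U)$ does not depend on $P$ or $f$, and it has the following properties.*

*(I1) $\operatorname{ind}(F,D)=1$.*

*(I2) If $U_1,U_2$ are disjoint open subsets of an open set $U$ and $S(F,D)\cap\overline U\subset U_1\cup U_2$, then $\operatorname{ind}(F,U)=\operatorname{ind}(F,U_1)+\operatorname{ind}(F,U_2)$. In particular, an admissible set that misses $S(F,D)$ has index zero.*

*(I3) If $W$ is open in $I\times D$ and $\partial W\cap\Sigma=\emptyset$, then $\operatorname{ind}(F_t,W_t)$ does not depend on $t\in I$.*

*(I4) If $U$ is admissible for $F$, there are a finite set $A\subset D$ and $\eta>0$ with the following property. For every $G\in\mathcal B(D)$ with $G\le F+\eta$ on $D\times A$, the set $U$ is admissible for $G$ and $\operatorname{ind}(G,U)=\operatorname{ind}(F,U)$.*

*Proof.* Fix $P$. By (B1), a convex combination of two choices of $f$ is again such a choice. Homotopy invariance therefore gives independence of $f$.

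Next let $P\subset Q$ both test $\partial U$, and take $f:Q\to P$ as in (3.2). Then $f$ can be used for $Q$ and $f|_P$ for $P$, and the two indices agree by permanence. Any two polytopes in $D$ lie in a third, so the index does not depend on $P$.

Property (I1) is normalization.

For (I2), the closed set $Z=\overline U\setminus(U_1\cup U_2)$ misses $S(F,D)$ and contains $\partial U$, $\partial U_1$ and $\partial U_2$. A polytope testing $Z$ and a map satisfying (3.2) compute all three indices, and additivity applies. The last assertion follows by taking $U_1=U_2=\emptyset$, first for $U=\emptyset$ and then in general.

For (I3), take $P$ testing $\partial W$ and $f:I\times P\to P$ as in (3.2). Since $\partial(W_t)\subset(\partial W)_t$, we have $\operatorname{ind}(F_t,W_t)=i(f(t,\cdot),W_t\cap P,P)$. This is constant by homotopy invariance.

For (I4), take $A$ and $\eta$ from (3.1) for $Z=\partial U$. Then $P=\operatorname{conv}A$ tests $\partial U$ for both $F$ and $G$. Construct $f$ from the open cover of $P$ formed by $P\setminus\partial U$ and the sets $\{x\in P:F(x,a)<-\eta\}$, $a\in A$. At $x\in P\cap\partial U$, every $a$ with positive weight satisfies $F(x,a)<0$ and $G(x,a)<0$. Hence the same map $f$ computes both indices. □

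We first treat the problem on the weakly compact set $D$.

**Theorem 3.1.** *Let $\Phi\in\mathcal B(D)$ and $S=S(\Phi,D)$. There is a nonempty compact set $E\subset S$, which is a union of connected components of $S$ and depends only on $\Phi$ and $D$, such that the following hold for every component $C\subset E$ and every open neighborhood $V$ of $C$ in $D$.*

*(a) There are a finite set $A\subset D$ and $\eta>0$ such that $S(G,D)\cap V\ne\emptyset$ for every $G\in\mathcal B(D)$ with $G\le\Phi+\eta$ on $D\times A$.*

*(b) For every regularizer $\Psi$ there are $\delta>0$ and a compact connected set*
$$\Gamma\subset\{(t,x)\in[0,\delta]\times V: x\in S(\Phi+t\Psi,D)\}$$
*that meets $\{0\}\times E$ and projects onto $[0,\delta]$. If $V=D$, every $\delta>0$ is allowed.*

*Proof.* **Step 1: the set $E$.** By Lemma 3.3, $S$ is compact. Let $T$ be clopen in $S$. An open set $U\subset D$ *isolates* $T$ if $T\subset U$ and $\overline U\cap(S\setminus T)=\emptyset$. Such sets exist by normality, and they are admissible for $\Phi$. Put $\nu(T)=\operatorname{ind}(\Phi,U)$.

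The intersection of two sets isolating $T$ also isolates $T$, so $\nu$ is well defined by (I2). Disjoint clopen sets have disjoint isolating sets, so $\nu$ is finitely additive. By (I1), $\nu(S)=1$.

Call a clopen set $T$ *null* if $\nu(T')=0$ for every clopen $T'\subset T$. Finite unions of null sets are null. Let $E$ be the complement in $S$ of the union of all null sets. Then $E$ is compact and is a union of components. A clopen set disjoint from $E$ is covered by finitely many null sets, so
$$T\text{ clopen},\quad T\cap E=\emptyset\quad\Longrightarrow\quad\nu(T)=0. \tag{3.3}$$
Since $\nu(S)=1$, the set $E$ is nonempty.

**Step 2: proof of (a).** By (T1), there is a clopen subset of $S$ that contains $C$ and lies in $V$. It meets $E$, so it is not null. Hence it contains a clopen set $T$ with $\nu(T)\ne0$. Choose an open set $U\subset V$ isolating $T$. When $V=D$, take $T=S$ and $U=D$. Assertion (a) now follows from (I4) and (I2).

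**Step 3: proof of (b).** The set $\{(t,x)\in[0,1]\times\partial U:x\in S(F_t,D)\}$ is compact and has no point with $t=0$. So there is $\delta>0$ such that, with $I=[0,\delta]$,
$$\Sigma\cap(I\times\partial U)=\emptyset.$$
If $U=D$, this holds for every $\delta>0$. The set $\Sigma'=\Sigma\cap(I\times U)$ is then clopen in $\Sigma$.

Suppose that no component of $\Sigma'$ meets both $\{0\}\times E$ and $\{\delta\}\times D$. By (T2), $\Sigma'$ is the disjoint union of clopen sets $\Sigma^1$ and $\Sigma^2$, where $\Sigma^1$ misses $\{\delta\}\times D$ and $\Sigma^2$ misses $\{0\}\times E$. The sections $T_j=(\Sigma^j)_0$ form a clopen partition of $T$, and $\nu(T_2)=0$ by (3.3).

Choose an open set $W\subset I\times D$ that contains $\Sigma^1$ and whose closure misses $\Sigma\setminus\Sigma^1$. Then $\partial W\cap\Sigma=\emptyset$, the section $W_0$ isolates $T_1$, and $W_\delta$ misses $S(F_\delta,D)$. By (I3) and (I2),
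$$\nu(T_1)=\operatorname{ind}(\Phi,W_0)=\operatorname{ind}(F_\delta,W_\delta)=0.$$
Thus $\nu(T)=0$, a contradiction.

So some component $\Gamma$ of $\Sigma'$ meets both sets. Its projection to $I$ is connected and contains $0$ and $\delta$, hence equals $I$. □

We turn to a general convex set $K\supset D$. The two problems are linked by the localization condition
$$\text{(L)}\qquad S(\Phi+\varepsilon\Psi,D)\subset S(\Phi+\varepsilon\Psi,K)\quad\text{for all }\varepsilon\in[0,\varepsilon_0].$$
Proposition 3.2 below derives it from coercivity conditions. Our main result is the following.

**Theorem 3.2.** *Let $K$ be a convex subset of a Banach space, and let $D\subset K$ be nonempty, convex and weakly compact. Let $\Phi:K\times K\to\mathbb R$ restrict to a member of $\mathcal B(D)$, and let $S$ and $E$ be as in Theorem 3.1. Then the following hold for every $\Psi:K\times K\to\mathbb R$ that restricts to a regularizer on $D$ and every $\varepsilon_0>0$ for which (L) is satisfied.*

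*(i) $S$ is the set of solutions of (EP) in $D$, and $\text{(EP)}_\varepsilon$ has a solution in $D$ for each $\varepsilon\in(0,\varepsilon_0]$. If $\varepsilon_k\to0$ in $(0,\varepsilon_0]$ and $x_k\in D$ solves $\text{(EP)}_{\varepsilon_k}$, then $(x_k)$ has a weakly convergent subsequence, and all its weak cluster points solve (EP).*

*(ii) For every component $C\subset E$ and every sequence $\varepsilon_k\to0$ in $(0,\varepsilon_0]$, there are solutions $x_k\in D$ of $\text{(EP)}_{\varepsilon_k}$ such that all weak cluster points of $(x_k)$ lie in $C$.*

*(iii) There is a compact connected set $\Gamma\subset[0,\varepsilon_0]\times D$ that meets $\{0\}\times E$ and projects onto $[0,\varepsilon_0]$, such that $x$ solves $\text{(EP)}_\varepsilon$ for all $(\varepsilon,x)\in\Gamma$.*

*(iv) If $\Phi$ is also of type $(S)_+$ on $D$, then (i)–(iii) hold for the norm topology. In particular, $\operatorname{dist}(x_k,C)\to0$ in (ii).*

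*Proof.* Take $I=[0,\varepsilon_0]$. A solution on $K$ that lies in $D$ is a solution on $D$. So by (L), the section $\Sigma_\varepsilon$ is exactly the set of solutions of $\text{(EP)}_\varepsilon$ in $D$.

Theorem 3.1(b) with $V=D$ and $\delta=\varepsilon_0$ gives (iii), and hence the solvability in (i). The rest of (i) follows because $D$ is sequentially compact and $\Sigma$ is closed.

For (ii), put $A_k=\Sigma_{\varepsilon_k}\ne\emptyset$. By Theorem 3.1(b), each neighborhood of $C$ meets $A_k$ for all large $k$. Lemma 3.1 provides the required sequence.

For (iv), take a sequence $(t_n,x_n)$ in $\Sigma$. Along a subsequence, $t_n\to t$ and $x_n\rightharpoonup x$ with $(t,x)\in\Sigma$. Since $F_{t_n}(x_n,x)\ge0$, Lemma 3.3(a) gives $\Phi(x_n,x)\to0$, and so $x_n\to x$ in norm. Thus $\Sigma$ is norm compact, and the weak and norm topologies coincide on it. All the sets and sequences in (i)–(iii) lie in $\Sigma$ or in its sections, which proves (iv). □

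**Corollary 3.1.** *Let $\Phi$ and $D$ be as in Theorem 3.2, and suppose that $S$ is totally disconnected, for instance countable. Then there is $\bar x\in S$ with the following property. For every $\Psi$ and $\varepsilon_0$ as in Theorem 3.2, and every sequence $\varepsilon_k\to0$ in $(0,\varepsilon_0]$, there are solutions $x_k$ of $\text{(EP)}_{\varepsilon_k}$ with $x_k\rightharpoonup\bar x$. The convergence is in norm if $\Phi$ is of type $(S)_+$.*

*Proof.* Take any $\bar x\in E$ and apply Theorem 3.2(ii) and (iv) with $C=\{\bar x\}$. A countable set is totally disconnected, because a linear functional separating two points of a connected set maps that set onto a nondegenerate interval. □

The next result gives sufficient conditions for (L). The segment argument in its proof is standard; see [2].

**Proposition 3.2.** *Let $\mu:K\to\mathbb R$ be convex and lower semicontinuous, let $r>\inf_K\mu$, and suppose that $D=\{x\in K:\mu(x)\le r\}$ is weakly compact. Let $\Phi$ and $\Psi$ satisfy (B1) on $K$, and let $\Psi$ restrict to a regularizer on $D$. Each of the following conditions implies (L) for some $\varepsilon_0>0$, and (C1) and (C3) imply it for every $\varepsilon_0>0$.*

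*(C1) For each $x\in K$ with $\mu(x)=r$ there is $z\in K$ with $\mu(z)<r$, $\Phi(x,z)\le0$ and $\Psi(x,z)\le0$.*

*(C2) There are $c>0$ and $z\in K$ with $\mu(z)<r$ such that $\Phi(x,z)\le-c$ whenever $\mu(x)=r$.*

*(C3) $\Psi(x,y)=\mu(y)-\mu(x)$, and no problem $\text{(EP)}_\varepsilon$ with $\varepsilon>0$ has a solution with $\mu(x)=r$.*

*Proof.* Let $x\in S(F_\varepsilon,D)$ with $\varepsilon\ge0$. Suppose that some $z$ satisfies $\mu(z)<r$ and $F_\varepsilon(x,z)\le0$. For $y\in K$ and small $s>0$, the point $(1-s)z+sy$ lies in $D$. Hence
$$0\le(1-s)F_\varepsilon(x,z)+sF_\varepsilon(x,y)\le sF_\varepsilon(x,y),$$
and $x\in S(F_\varepsilon,K)$.

If $\mu(x)<r$, we can take $z=x$. So let $\mu(x)=r$. Under (C1), a suitable $z$ is given. Under (C2), put $m=\sup_{u\in D}\Psi(u,z)\ge0$. Then $z$ is suitable for $\varepsilon\le\varepsilon_0:=c/(1+m)$.

Under (C3), the point $x$ minimizes the convex function $F_\varepsilon(x,\cdot)$ on $K$ subject to $\mu\le r$, and Slater's condition holds. By the Lagrange multiplier theorem, there is $\lambda\ge0$ with
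$$F_\varepsilon(x,y)+\lambda(\mu(y)-r)\ge0\quad\text{for all }y\in K.$$
Thus $x$ solves $\text{(EP)}_{\varepsilon+\lambda}$. Condition (C3) forces $\varepsilon=\lambda=0$, so again $x\in S(F_\varepsilon,K)$. □

Condition (C2) does not involve $\Psi$. Condition (C3) gives an alternative that needs no coercivity of $\Phi$: if $\Phi$ restricts to a member of $\mathcal B(D)$, then either some regularized solution lies on the level $\mu=r$, or Theorem 3.2 applies with the regularizer $\mu(y)-\mu(x)$.

**Example 3.1.** We add a forcing term to the Navier–Stokes example of [8]. Let $K=X$ be reflexive, $g\in X^*$, and $N(x)=Ax+B(x,x)$. Here $A:X\to X^*$ is linear and continuous with $\langle Ax,x\rangle\ge c\|x\|^2$ for some $c>0$. The map $B$ is bilinear and continuous, $\langle B(x,y),y\rangle=0$, and $x\mapsto B(x,x)$ is weakly sequentially continuous. Put $\Phi(x,y)=\langle N(x)-g,y-x\rangle$.

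If $x_n\rightharpoonup x$, then $\langle B(x_n,x_n),x_n-x\rangle\to0$, so
$$\Phi(x_n,x)\le-c\|x_n-x\|^2+o(1).$$
Thus $\Phi$ is of type $(S)_+$. Since it is norm continuous, it belongs to $\mathcal B(D)$ for every closed ball $D$. Moreover $\Phi(x,0)\le-c\|x\|^2+\|g\|\|x\|$, so (C2) holds with $\mu=\|\cdot\|$, $z=0$ and $r>\|g\|/c$.

Suppose that $N(x)=g$ has at most countably many solutions. Then one of them is a norm limit of regularized solutions along every sufficiently small sequence $\varepsilon_k\to0$, for every $\Psi$ that satisfies (B1) on $X$ and is a regularizer on the ball of radius $r$.

The remaining examples show the limits of Theorem 3.2. In each of them $K=D$, so (L) is automatic.

**Example 3.2 (a component cannot be replaced by a point).** Let $K=[-1,1]\times[0,1]$ and $a=(0,1)$. Define the continuous map
$$T(u,v)=\big(v(u-\sin(1/v)),\,v\big)\quad(v>0),\qquad T(u,0)=0.$$
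Put $\Phi(x,y)=\langle T(x),y-x\rangle$ and $\Psi(x,y)=\langle x-a,y-x\rangle$. Solving first in the second coordinate and then in the first, we find that $S=[-1,1]\times\{0\}$ and that $\text{(EP)}_\varepsilon$ has the unique solution
$$x_\varepsilon=\left(\frac{\sin(1+1/\varepsilon)}{2+\varepsilon},\ \frac{\varepsilon}{1+\varepsilon}\right).$$
The sequence $(x_{1/k})$ does not converge.

**Example 3.3 (norm convergence can fail, even for a unique solution).** Let $K$ be the closed unit ball of complex $\ell^2$, viewed as a real Hilbert space. Put $\omega(s)=-1$ on $[0,\frac12]$ and $\omega(s)=e^{2\pi is}$ on $[\frac12,1]$. Define
$$T(x)=\big(\omega(|x_n|)\,x_n/n\big)_{n\ge1},\qquad a=(2^{-n})_{n\ge1},$$
and form $\Phi$ and $\Psi$ as in Example 3.2. The map $T$ is a uniform limit of its finite truncations, so it is weak-to-norm continuous on $K$. Both bifunctions are therefore Ky Fan hemicontinuous.

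A solution of (EP) satisfies $T(x)+\lambda x=0$ with $\lambda\ge0$, and $\lambda=0$ if $\|x\|<1$. If $x_n\ne0$, this forces $\lambda=1/n$ and $|x_n|\le\frac12$. Then no other coordinate is nonzero, so $\|x\|\le\frac12$ and $\lambda=0$, a contradiction. Hence $0$ is the only solution.

A solution of $\text{(EP)}_{1/k}$ with $\|x\|\le\frac12$ would satisfy $T(x)+(x-a)/k=0$. The $k$-th coordinate of this equation reads $-a_k/k=0$, which is false. So every solution of $\text{(EP)}_{1/k}$ has norm greater than $\frac12$, for every $k$.

**Example 3.4 (the upper bound on $\Psi$ cannot be dropped).** Let $K$ be the closed unit ball of a real Hilbert space with orthonormal basis $e_0,e_1,\dots$, and let $\Phi(x,y)=\langle e_0,y-x\rangle$. The only solution of (EP) is $-e_0$. For $k\ge1$ put
$$\varepsilon_k=\frac1{10k},\qquad x_k=\frac12e_k-2\varepsilon_ke_0.$$
The closed balls $B_k$ with center $x_k$ and radius $\varepsilon_k$ are at mutual distance at least $\frac12$. Define a norm continuous map $R$ by $R(u)=u$ outside these balls and
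$$R(u)=\theta_k(u)\,u-(1-\theta_k(u))\frac{e_0}{\varepsilon_k},\qquad\theta_k(u)=\frac{\|u-x_k\|}{\varepsilon_k},\qquad u\in B_k.$$
Let $\Psi(x,y)=\langle R(x),y-x\rangle$.

We claim that $\Psi$ is of type $(S)_+$. Let $u_n\rightharpoonup u$ with $\limsup\langle R(u_n),u_n-u\rangle\le0$. It suffices to show that each subsequence has a norm convergent subsequence, and so to treat three cases.

- If $u_n$ lies outside all the balls, then $\langle R(u_n),u_n-u\rangle=\|u_n-u\|^2+o(1)$, so $u_n\to u$.
- If $u_n\in B_k$ for a fixed $k$, then $\langle R(u_n),u_n-u\rangle=\theta_k(u_n)\|u_n-u\|^2+o(1)$. So a subsequence converges in norm to $u$ or to $x_k$.
- If $u_n\in B_{k_n}$ with $k_n\to\infty$, then $u=0$. On $B_k$ we have $\|v\|\ge\frac25$ and $\langle v,e_0\rangle\le-\varepsilon_k$, whence $\langle R(u_n),u_n\rangle\ge\frac4{25}$. This case cannot occur.

By norm continuity, it follows that $\Psi\in\mathcal B(K)$. Now $e_0+\varepsilon_kR(x_k)=0$, so $x_k$ solves $\text{(EP)}_{\varepsilon_k}$. However, $x_k\rightharpoonup0$, and $0$ does not solve (EP).

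We close by comparing our results with earlier work.

**Remark 3.1.** (a) Theorem 3.2(i) contains [8, Theorem 3.5]. We read that theorem with two assumptions used in its proof: the bifunctions are convex in the second argument, and the level sets of $\mu$ in $K$ are bounded. Let $\tilde r$ be the threshold in its coercivity condition, and take $r>\max\{\tilde r,\inf_K\mu\}$. Then $D=\{x\in K:\mu(x)\le r\}$ is weakly compact by reflexivity. Upper semicontinuity on polytopes gives (B3), and $\Psi$ is a regularizer by Remark 2.1(a). The coercivity condition of [8] implies (C1) and also places every regularized solution in $D$. Hence all the conclusions of Theorem 3.2 hold in the setting of [8], part (iv) under its additional $(S)_+$ assumption.

(b) Statements of the kind in Theorem 3.2(i), and their strengthening to norm convergence, belong to the line of [6, 7, 8, 9]. The main additions here are parts (ii) and (iii) and Corollary 3.1. To our knowledge, they are new for B-pseudomonotone problems in infinite dimensions. For continuous variational inequalities in finite dimensions, they follow from classical index theory [12, 14]. Part (ii) concerns suitably chosen regularized solutions, and we give no algorithm for making the choice.

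(c) Theorem 3.1(a) gives a counterpart, for B-pseudomonotone bifunctions, of the essential component theorem of [13]. It requires only a one-sided bound on the perturbation, at finitely many values of the second argument. Browder's degree for operators of monotone type [21] is defined on norm-open sets. The use of weakly open subsets of $D$ is what allows us to locate exact solutions and connected branches without condition $(S)_+$.
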